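# Sharp Q-linear Convergence of the Cauchy-Barzilai-Borwein Method and of Its Relaxations on Convex Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Cauchy-Barzilai-Borwein (CBB) method uses each Cauchy steplength twice. For a strictly convex quadratic with Hessian $Q$ and condition number $\kappa$, Raydan and Svaiter proved that every iteration multiplies the squared $Q^{-1}$-norm of the error by at most $1-1/\kappa$. We find the exact constant, which is smaller than $(1-1/\kappa)^4$ for $\kappa>1$. We then let one Cauchy steplength be used $m$ times, with fixed positive relaxation parameters $\theta_1,\dots,\theta_m$, and characterize the parameters that give convergence on all such quadratics. All of them give Q-linear convergence in a norm defined by a power of $Q$. For $m\ge2$ and $\kappa\to\infty$, the best factor over all norms is then $1-(\theta_1+\dots+\theta_m)/\kappa+O(\kappa^{-4/3})$. Given $m$ and an upper bound on $\kappa$, the infimum of the worst-case factor over parameters and norms is exactly the Chebyshev bound for $m$ conjugate gradient steps.

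**Key Words:** Cauchy-Barzilai-Borwein method, cyclic steepest descent, relaxation, Q-linear convergence, Chebyshev polynomials.

## 1 Introduction

Reusing a steplength is an inexpensive way of improving the gradient method. The price is that the objective function no longer decreases at every iteration, and so most convergence results for such methods are R-linear or asymptotic. The aim of this work is to determine how much progress can be guaranteed in every single cycle, for a quadratic with symmetric positive definite (SPD) Hessian $Q$ and condition number $\kappa$.

The subject starts with the method of Barzilai and Borwein [3]. Its convergence on these quadratics is due to Raydan [14], and its R-linear convergence to Dai and Liao [6]. Friedlander et al. [7] and Dai [4] treated more general retards, including cyclic steepest descent, which uses each Cauchy steplength $m$ times. Li and Sun [10] obtained the R-linear factor $1-1/\kappa$ per step for the Barzilai-Borwein method, and Li and Huang [11] extended it to a large class of retarded rules.

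Recently, Yang and Yuan [17] proved that the worst asymptotic factor of the Barzilai-Borwein method is $(\kappa-1)/(\kappa+1)$, the same as for the Cauchy method. For cyclic steepest descent, Gu [9] confirmed a prediction of Dai and Fletcher [5]: convergence is superlinear from almost every point if $Q$ has fewer than $2m$ distinct eigenvalues. Linearly convergent orbits exist nevertheless [12].

A guarantee for each cycle was found by Raydan and Svaiter [15] in the case $m=2$, which they called the Cauchy-Barzilai-Borwein (CBB) method. Their Theorem 4.1 states Q-linear convergence in the $Q^{-1}$-norm with factor $1-1/\kappa$, and its proof yields this factor for the square of the norm. We improve that theorem in three ways. All our factors refer to the norm itself, and all our upper bounds hold in every dimension and from every starting point.

First, we compute the exact factor of the CBB method in the $Q^{-1}$-norm. For $\kappa>1$ it is smaller than $(1-1/\kappa)^2$. The same formula covers cyclic steepest descent in the $Q^{3-2m}$-norm.

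Second, we multiply the $m$ steps of a cycle by fixed positive parameters $\theta_1,\dots,\theta_m$, which may be much larger than 2. The method converges on all our quadratics if and only if $\prod_j|1-\theta_ju|<1$ for $0<u\le1$. In that case it converges Q-linearly in a norm defined by a power of $Q$, with factor at most $\prod_j(1-\theta_j/\kappa)$ for large $\kappa$. If $m\ge2$, no norm improves this by more than $O(\kappa^{-2m/3})$. In particular, the norm chosen in [15] is optimal for the CBB method to first order in $1/\kappa$.

Third, we optimize the parameters. Given an upper bound on $\kappa$, the infimum of the worst-case factors is the Chebyshev bound of degree $m$. For $m\ge2$ this is strictly better than the worst-case rate of $m$ Barzilai-Borwein or cyclic steepest descent steps. With no spectral information, explicit parameters give the factor $\exp(-m^2/(5\kappa))$ for $2\le m\le\sqrt\kappa$. These gains concern the rate. The norms involved become more distorted as $m$ grows, and we do not claim a shorter transient phase.

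Chebyshev steplengths are classical when bounds for the spectrum are available [18]. Scaling them by an estimate of the largest eigenvalue is common in multigrid smoothing [1]. Pronzato and Zhigljavsky [13] and Gonzaga and Schneider [8] accelerate gradient methods with arcsine or Chebyshev steps, and the asymptotic rates in [13] approach the conjugate gradient bound. The difference here is that the only scale used is the current Cauchy steplength, which may exceed the reciprocal of the largest eigenvalue by a factor $\kappa$. No estimate is carried between cycles, and still every cycle contracts the error in one fixed norm.

Section 2 defines the method and gives two lemmas. Section 3 contains the exact factor without relaxation. Section 4 treats general parameters and arbitrary norms, and Section 5 optimizes the parameters. Section 6 works out an example with the same cost as the CBB method.

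## 2 Relaxed Cauchy cycles

Consider the problem

$$\min f(x)=\tfrac12x^TQx-b^Tx,\qquad x\in\mathbb R^n,$$

where $Q$ is SPD with eigenvalues $\lambda_{\min}=\lambda_1\le\dots\le\lambda_n=\lambda_{\max}$. We write $\kappa=\lambda_{\max}/\lambda_{\min}$, $x^*=Q^{-1}b$, $e_k=x_k-x^*$ and $g_k=\nabla f(x_k)=Qe_k$.

Fix $\theta_1,\dots,\theta_m>0$. If $g_k=0$, the sequence stays at $x^*$. Otherwise one iteration, or cycle, of the *relaxed CBB method* is

$$
\begin{aligned}
t_k&=g_k^Tg_k/(g_k^TQg_k),\qquad y_0=x_k,\\
y_j&=y_{j-1}-\theta_jt_k\nabla f(y_{j-1}),\qquad j=1,\dots,m,\\
x_{k+1}&=y_m .
\end{aligned}\tag{1}
$$

A cycle needs two inner products, whatever its length. For $m=1$ this is the relaxed Cauchy method of [15] with a constant parameter. For $m=2$ and $\theta_1=\theta_2=1$ it is the CBB method. Setting

$$R(u)=\prod_{j=1}^m(1-\theta_ju),\qquad \Theta=\theta_1+\dots+\theta_m=-R'(0),$$

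we have $e_{k+1}=R(t_kQ)e_k$ and $g_{k+1}=R(t_kQ)g_k$.

The *factor* of the method in a norm $\|\cdot\|$ is the supremum of $\|e_{k+1}\|/\|e_k\|$ over all $x_k\ne x^*$. For real $s$ let $\|z\|_{Q^s}=(z^TQ^sz)^{1/2}$, and abbreviate

$$N_p(z)=\|z\|_{Q^{2-p}},\qquad\text{so that}\qquad N_p(e_k)^2=g_k^TQ^{-p}g_k .$$

Thus $N_1$ is the energy norm, $N_2$ is the Euclidean norm, and $N_3$ is the norm used in [15].

Let $\omega_i$ be the squared coordinates of $g_k\neq0$ in an orthonormal eigenbasis, and let $u_i=t_k\lambda_i$. The definition of $t_k$ gives

$$\sum_i\omega_i(u_i-1)=0,\qquad u_i\ge1/\kappa. \tag{2}$$

Moreover, for every $q\ge0$,

$$N_p(e_{k+1})^2-q^2N_p(e_k)^2=t_k^p\sum_i\omega_i\phi(u_i),\qquad \phi(u)=\frac{R(u)^2-q^2}{u^p}. \tag{3}$$

Our first lemma adapts the familiar zigzag orbits (see [2, 10, 12]) to method (1).

**Lemma 2.1** *Let $0<u\le1\le v$ and $|R(u)|=|R(v)|=r$. Suppose that $\alpha u$ and $\alpha v$ are eigenvalues of $Q$ for some $\alpha>0$. Then there is $x_0\ne x^*$ such that $\|e_k\|_2=r^k\|e_0\|_2$ for all $k\ge1$. Hence the factor is at least $r$ in every norm.*

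**Proof.** Since $\alpha u\le\alpha\le\alpha v$, some nonzero combination $g_0$ of eigenvectors for these eigenvalues has Rayleigh quotient $\alpha$. Then $t_0=1/\alpha$, and the cycle multiplies each coefficient of $g_0$ by $r$ or $-r$. If $r=0$ we are done. Otherwise the Rayleigh quotient is unchanged, and we conclude by induction. The last assertion follows from the equivalence of norms. □

The second lemma is the reduction to two eigenvalues that underlies the usual proofs of the Kantorovich inequality.

**Lemma 2.2** *The factor in the norm $N_p$ is at most $q$ if $\phi(1)\le0$ and*

$$(v-1)\phi(u)+(1-u)\phi(v)\le0\qquad\text{whenever } 0<u<1<v\le\kappa u. \tag{4}$$

**Proof.** By (2), the sums $\sum_{u_i<1}\omega_i(1-u_i)$ and $\sum_{u_j>1}\omega_j(u_j-1)$ have a common value $S$. If $S=0$, all the weight is at $u_i=1$. If $S>0$, then

$$\sum_i\omega_i\phi(u_i)=\phi(1)\sum_{u_i=1}\omega_i+\frac1S\sum_{u_i<1<u_j}\omega_i\omega_j\big[(u_j-1)\phi(u_i)+(1-u_i)\phi(u_j)\big].$$

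In both cases the sum in (3) is nonpositive. □

We also need the extremal property of the Chebyshev polynomial $C_m$ of the first kind [16]. If $P$ is a real polynomial of degree at most $m$, then

$$|P(x)|\le C_m(|x|)\max_{[-1,1]}|P|\qquad\text{for real }x\text{ with }|x|\ge1. \tag{5}$$

Since $C_m(\cosh\tau)=\cosh m\tau$, we have $C_m(x)\le(2x)^m$ for $x\ge1$.

## 3 The Cauchy-Barzilai-Borwein method

Without relaxation the factor can be computed exactly. It depends on $Q$ only through $\kappa$.

**Theorem 3.1** *Let $\theta_1=\dots=\theta_m=1$ and $\kappa>1$. The factor of method (1) in the norm $\|\cdot\|_{Q^{3-2m}}$ is the number $c_m(\kappa)>0$ given by*

$$c_m(\kappa)^2=\max_{z>0}\ \frac{(\kappa-1)^{2m}}{\kappa^{2m}+z}\cdot\frac{z^{2m}+z}{(1+z)^{2m}}, \tag{6}$$

*and $c_m(\kappa)<(1-1/\kappa)^m$. In particular, the CBB method satisfies*

$$\|x_{k+1}-x^*\|_{Q^{-1}}\le(1-1/\kappa)^2\,\|x_k-x^*\|_{Q^{-1}} .$$

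**Proof.** The norm is $N_p$ with $p=2m-1$. Since $R(1)=0$, we have $\phi(1)\le0$. Inequality (4) says that $F(u,v)\le q^2$, where

$$F(u,v)=\frac{(v-1)u^{-p}(1-u)^{2m}+(1-u)v^{-p}(v-1)^{2m}}{(v-1)u^{-p}+(1-u)v^{-p}} .$$

Put $s=v/u\in(1,\kappa]$ and $z=s(1-u)/(v-1)>0$. Solving for $u$ and $v$ gives

$$1-u=\frac{z(s-1)}{s(1+z)},\qquad v-1=\frac{s-1}{1+z},\qquad \frac{(1-u)v^{-p}}{(v-1)u^{-p}}=\frac z{s^{2m}} .$$

Therefore

$$F(u,v)=\frac{(1-u)^{2m}+zs^{-2m}(v-1)^{2m}}{1+zs^{-2m}}=\frac{(s-1)^{2m}}{s^{2m}+z}\cdot\frac{z^{2m}+z}{(1+z)^{2m}} .$$

For fixed $z$ this increases with $s$, because its logarithmic derivative is

$$\frac{2m}{s-1}-\frac{2ms^{2m-1}}{s^{2m}+z}>\frac{2m}{s-1}-\frac{2m}{s}>0 .$$

The function maximized in (6) tends to zero as $z\to0$ and as $z\to\infty$, so the maximum exists. Lemma 2.2 now shows that the factor is at most $c_m(\kappa)$.

For the reverse inequality, let $z$ be a maximizer. Take a gradient with $\omega_1=1$, $\omega_n=z/\kappa$ and all other weights zero. Then $u_n/u_1=\kappa$, and (2) gives $\kappa(1-u_1)/(u_n-1)=z$. For this gradient,

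$$N_p(e_{k+1})^2/N_p(e_k)^2=F(u_1,u_n)=c_m(\kappa)^2 .$$

Finally, $z^{2m}+z<(1+z)^{2m}$ and $\kappa^{2m}+z>\kappa^{2m}$ imply $c_m(\kappa)<(1-1/\kappa)^m$. □

For $m=1$ the maximum in (6) is at $z=\kappa$, and we recover the Kantorovich factor $(\kappa-1)/(\kappa+1)$. For general $m$, the theorem shows that the R-linear factor $1-1/\kappa$ per step of [11] is achieved in every cycle, with no multiplicative constant.

## 4 The relaxed Cauchy-Barzilai-Borwein method

We now allow general parameters. Suppose that there are numbers $0<\delta\le1<L$ and $0<\sigma<1$ such that

$$R>0\ \text{ on }[0,\delta],\qquad R(\delta)=\sigma,\qquad |R|\le\sigma\ \text{ on }[\delta,L]. \tag{7}$$

A cycle can then amplify only the components with $u_i>L$. By (2), such components must be balanced by others with $u_i<1$, and those are damped. The next theorem shows that the damping prevails in the norm $N_p$ once $p$ is large enough.

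**Theorem 4.1** *Assume (7). Let $K>1/\delta$ and $q=R(1/K)$, so that $\sigma<q<1$. Let $p$ be a real number with*

$$p\ge2m-1,\qquad L^{p+1}\ge\frac{16^m}{q(q-\sigma)(1-1/L)^2}. \tag{8}$$

*Then, for every SPD matrix $Q$ with $\kappa\le K$ and every $x_k$,*

$$N_p(e_{k+1})\le q\,N_p(e_k).$$

**Proof.** All the factors $1-\theta_ju$ are positive on $[0,\delta]$, so $R$ is strictly decreasing and convex there. This gives $\sigma<q<1$ and $|R|\le q$ on $[1/K,L]$.

Let $g_k\ne0$. If $u_n\le L$, all the $u_i$ lie in $[1/K,L]$ and the result follows from (3). If $u_n>L$, all the $u_i$ exceed $L/K$. By (2) and (3), it then suffices to find a constant $B$ such that

$$\phi(u)\le B(u-1)\qquad\text{for all }u\ge L/K. \tag{9}$$

We take $B=q(q-\sigma)(1-1/L)$.

We first claim that

$$q^2-R(u)^2\ge q(q-\sigma)(1-1/L)\,u\qquad\text{for } L/K\le u\le1. \tag{10}$$

If $u\ge\delta$, the left side is at least $q^2-\sigma^2\ge q(q-\sigma)$, and (10) holds. If $u<\delta$, convexity on $[1/K,\delta]$ gives

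$$q-R(u)\ge(q-\sigma)\frac{u-1/K}{\delta-1/K}\ge(q-\sigma)(1-1/L)\,u,$$

where we used $\delta\le1$ and $1/K\le u/L$. Multiplying by $q+R(u)\ge q$ proves (10).

For $L/K\le u\le1$, inequality (10) and $p\ge1$ give

$$\phi(u)\le-Bu^{1-p}\le-B\le B(u-1).$$

For $1\le u\le L$ we have $\phi(u)\le0\le B(u-1)$.

It remains to consider $u\ge L$. Since $|R|\le1$ on $[0,L]$, inequality (5) gives $|R(u)|\le C_m(2u/L-1)\le(4u/L)^m$. Using the two conditions in (8) in turn, we obtain

$$\phi(u)\le16^mL^{-2m}u^{2m-1-p}\,u\le16^mL^{-p-1}u\le B(1-1/L)\,u\le B(u-1).$$

This proves (9). □

It follows that whenever the method converges on all problems, it does so Q-linearly in one of the norms $N_p$.

**Theorem 4.2** *For positive parameters $\theta_1,\dots,\theta_m$ the following are equivalent.*

*(i) Method (1) converges to $x^*$ for every $n$, every SPD matrix $Q$, and all $b$ and $x_0$.*

*(ii) $|R(u)|<1$ for $0<u\le1$.*

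*(iii) There are $p$ and $\kappa_0>\max_j\theta_j$, depending only on the parameters, such that for every SPD matrix $Q$ the factor in the norm $N_p$ is at most*

$$\prod_{j=1}^m\Big(1-\frac{\theta_j}{\max\{\kappa,\kappa_0\}}\Big)<1 .$$

**Proof.** Clearly (iii) implies (i).

Suppose that (ii) fails. If $|R(1)|\ge1$, put $u=v=1$. Otherwise take $u\in(0,1)$ with $|R(u)|\ge1$. Since $|R(v)|\to\infty$ as $v\to\infty$, there is $v>1$ with $|R(v)|=|R(u)|$. In both cases Lemma 2.1, applied to $Q=\operatorname{diag}(u,v)$, shows that (i) fails.

Now assume (ii). By continuity there is $L>1$ such that $|R|<1$ on $(0,L]$. Let $d=\min\{1,1/\max_j\theta_j\}$, and choose $\sigma$ with $\max_{[d,L]}|R|<\sigma<1$. On $[0,d]$ the polynomial $R$ decreases from 1 to a value in $[0,\sigma)$. Hence $R(\delta)=\sigma$ for some $\delta\in(0,d)$, and (7) holds.

Put $\kappa_0=2/\delta$, and choose $p$ to satisfy (8) for $K=\kappa_0$. Since $q(q-\sigma)$ increases with $K$, the same $p$ satisfies (8) for all $K\ge\kappa_0$. Theorem 4.1 with $K=\max\{\kappa,\kappa_0\}$ gives (iii). □

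For $m=1$, condition (ii) is the usual restriction $0<\theta_1<2$. Longer cycles allow much larger parameters.

One may ask whether another norm would give a better factor. In the next result the norm may depend on $Q$ in any way, and it need not come from an inner product.

**Theorem 4.3** *Let $m\ge2$ and $\theta_1,\dots,\theta_m>0$. There are $c$ and $\kappa_1$, depending only on the parameters, such that for every SPD matrix $Q$ with $\kappa\ge\kappa_1$, the factor of method (1) in any norm on $\mathbb R^n$ is at least*

$$\prod_{j=1}^m(1-\theta_j/\kappa)-c\,\kappa^{-2m/3}.$$

*Moreover, for each $p<2m-1$, the factor in the norm $N_p$ exceeds 1 for all sufficiently large $\kappa$.*

**Proof.** Multiplying $f$ by a positive constant does not change the iterates, so we may take $\lambda_{\min}=1$. We assume $\kappa>2\max_j\theta_j$. Let $q$ be the factor in a norm $\|\cdot\|$. The lower bound is trivial if $q>1$, so suppose that $q\le1$.

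Let $w_1,w_n$ be unit eigenvectors for the eigenvalues $1$ and $\kappa$. Let $e(\xi,\eta)=\xi w_1+(\eta/\kappa)w_n$ be the error whose gradient is $\xi w_1+\eta w_n$. Scale the norm so that $\|w_1\|=1$, and put

$$\beta=\|e(0,1)\|,\qquad \nu(\xi,\eta)=\max\{\|e(\xi,\eta)\|,\ \|e(\xi,-\eta)\|\}.$$

The vectors $e(\xi,0)$ and $e(0,\eta)$ are the half-sum and the half-difference of $e(\xi,\pm\eta)$. Hence

$$\max\{|\xi|,\ \beta|\eta|\}\le\nu(\xi,\eta)\le|\xi|+\beta|\eta| .$$

One cycle maps $e(1,\pm\eta)$ to $e(R(t),\pm R(t\kappa)\eta)$, with the same steplength $t=(1+\eta^2)/(1+\kappa\eta^2)$ for both signs. Therefore, for every $\eta>0$,

$$\max\{|R(t)|,\ \beta\eta\,|R(t\kappa)|\}\le q(1+\beta\eta). \tag{11}$$

We use this inequality twice. First take $\eta=\kappa^{-1/2}$. Then $t\ge1/2$, and for large $\kappa$,

$$|R(t\kappa)|\ge\prod_j(\theta_j\kappa/2-1)\ge1+c_1\kappa^m,$$

where $c_1>0$ depends only on the parameters. Since $q\le1$, (11) gives

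$$\beta\le\kappa^{1/2-m}/c_1 . \tag{12}$$

For the norm $N_p$ we have $\beta=\kappa^{-p/2}$. If $p<2m-1$, this violates (12) for large $\kappa$, which proves the last assertion.

Next take $\eta=\kappa^{(2m-3)/6}$. Then (12) gives $\beta\eta\le\kappa^{-2m/3}/c_1$, and

$$\frac1\kappa\le t\le\frac1\kappa+\frac1{\kappa\eta^2}=\frac1\kappa+\kappa^{-2m/3}\le\frac2\kappa .$$

On $[0,2/\kappa]$ every factor $1-\theta_ju$ lies in $[0,1]$, so $|R'|\le\Theta$ there. By (11),

$$R(1/\kappa)-\Theta\kappa^{-2m/3}\le R(t)\le q+\beta\eta\le q+\kappa^{-2m/3}/c_1 .$$

The result follows with $c=\Theta+1/c_1$. □

Theorems 4.2 and 4.3 together give the following statement.

**Corollary 4.1** *Fix $m\ge2$ and parameters satisfying condition (ii) of Theorem 4.2. The infimum over all norms of the factor of method (1) is*

$$1-\frac{\theta_1+\dots+\theta_m}{\kappa}+O(\kappa^{-4/3})\qquad\text{as }\kappa\to\infty,$$

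*uniformly over all SPD matrices with condition number $\kappa$.*

For the CBB method the coefficient of $1/\kappa$ is therefore 2, and Theorem 3.1 attains it. A larger coefficient requires a change of parameters.

## 5 Chebyshev relaxation parameters

For $0<\delta\le1<L$, consider the parameters

$$\frac1{\theta_j}=\frac{L+\delta}2-\frac{L-\delta}2\cos\frac{(2j-1)\pi}{2m},\qquad j=1,\dots,m. \tag{13}$$

These are the steplengths of [18] for the interval $[\delta,L]$, used here as multiples of the Cauchy steplength. They give

$$R(u)=\sigma\,C_m\Big(\frac{L+\delta-2u}{L-\delta}\Big),\qquad \sigma=1\Big/C_m\Big(\frac{L+\delta}{L-\delta}\Big), \tag{14}$$

and so (7) holds.

**Theorem 5.1** *Let $m\ge1$, $K>1$ and $\gamma_m(K)=1/C_m\big(\frac{K+1}{K-1}\big)$.*

*(i) For every $\varepsilon>0$ there are positive parameters and an exponent $p$, depending only on $m$, $K$ and $\varepsilon$, such that the factor of method (1) in the norm $N_p$ is at most $\gamma_m(K)+\varepsilon$ for every SPD matrix with $\kappa\le K$.*

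*(ii) For any $m$ positive parameters there is a $2\times2$ SPD matrix with $\kappa\le K$ for which the factor is at least $\gamma_m(K)$ in every norm.*

**Proof.** Use (13) with $1/K<\delta<1<L$. Theorem 4.1 bounds the factor by $R(1/K)$ for all large $p$. By (14), $R(1/K)\to\gamma_m(K)$ as $\delta\downarrow1/K$ and $L\downarrow1$. This proves (i).

For (ii), define continuous functions of $s\in[1/K,1]$ by

$$M_-(s)=\max_{[s,1]}|R|,\qquad M_+(s)=\max_{[1,Ks]}|R| .$$

We have $M_-(1/K)\ge|R(1)|=M_+(1/K)$ and $M_-(1)=|R(1)|\le M_+(1)$. Hence the two functions take a common value $r$ at some $s$, and $r$ is the maximum of $|R|$ on $[s,Ks]$. Mapping this interval onto $[-1,1]$ and using (5), we get

$$1=R(0)\le r\,C_m\Big(\frac{K+1}{K-1}\Big),$$

so $r\ge\gamma_m(K)$. Choose $u\in[s,1]$ and $v\in[1,Ks]$ with $|R(u)|=|R(v)|=r$. Lemma 2.1 applied to $Q=\operatorname{diag}(u,v)$ completes the proof. □

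The number $\gamma_m(K)$ is the classical bound for the reduction of the energy norm by $m$ conjugate gradient steps. For fixed $m$ it equals $1-2m^2/K+O(K^{-2})$. For $m\ge2$ it is strictly smaller than $((K-1)/(K+1))^m$, since $C_m(x)>x^m$ for $x>1$.

The parameters in part (i) require a bound on $\kappa$. The order $m^2/\kappa$ can be obtained without one.

**Corollary 5.1** *Let $m\ge2$, and use (13) with $\delta=4/m^2$ and $L=4$. For every SPD matrix $Q$ and every real $p\ge2m+1$,*

$$N_p(e_{k+1})\le\exp\Big(-\frac15\min\Big\{1,\frac{m^2}\kappa\Big\}\Big)N_p(e_k).$$

**Proof.** Let $\tau=\log\frac{m+1}{m-1}$. Then $m\tau\ge2$, $\cosh\tau=\frac{L+\delta}{L-\delta}$ and $\sinh\tau=\frac{2m}{m^2-1}$. By (14),

$$\sigma=\frac1{\cosh m\tau}<0.27,\qquad \Theta=\frac2{L-\delta}\cdot\frac{m\tanh m\tau}{\sinh\tau}=\frac{m^2}4\tanh m\tau\in\Big[\frac{m^2}5,\frac{m^2}4\Big].$$

Take $K=\max\{\kappa,m^2\}>1/\delta$. Since $1-\Theta u\le R(u)\le e^{-\Theta u}$ on $[0,\delta]$, the number $q=R(1/K)$ satisfies

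$$3/4\le q\le\exp(-m^2/(5K)).$$

Hence $q(q-\sigma)(1-1/L)^2\ge0.75\cdot0.48\cdot\frac9{16}>\frac1{16}$, while $L^{p+1}\ge16^{m+1}$. Thus (8) holds and Theorem 4.1 applies. □

By Theorem 4.3, the exponent $2m+1$ is within 2 of the smallest possible one.

The choice of $m$ can also be avoided, by the standard device of sharing the work among geometrically spaced guesses. Run the method in stages $s=1,2,\dots$. In stage $s$, for each $j=1,\dots,s$, perform $\lceil4^s/(j^22^j)\rceil$ cycles of Corollary 5.1 with $m=2^j$. This sequence of parameters is the same for all problems.

**Corollary 5.2** *Let $\kappa>1$ and $\ell=\lceil\log_4\kappa\rceil$. Let $x$ be the end point of a cycle in a stage $S>\ell$, reached after $M$ gradient steps in total. Then*

$$\|x-x^*\|_Q\le\kappa^{2\sqrt M}\exp\Big(-\frac{M}{160\,\ell^2\sqrt\kappa}\Big)\|x_0-x^*\|_Q .$$

*In particular, along the ends of the cycles, the asymptotic factor per gradient step is at most $\exp(-1/(160\,\ell^2\sqrt\kappa))$.*

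**Proof.** Stage $s$ has at least $4^s$ steps, and at most $4^s\pi^2/6+2^{s+1}\le3\cdot4^s$ steps. Therefore $4^{S-1}\le M\le4^{S+1}$.

Every cycle performed so far has length at most $2^S\le2\sqrt M$. By Corollary 5.1, none of them increases the error in the norm $N_p$ with $p=4\sqrt M+1$.

Since $\sqrt\kappa\le2^\ell\le2\sqrt\kappa$, stage $S-1$ contains at least

$$\frac{4^{S-1}}{\ell^22^\ell}\ge\frac{M}{32\,\ell^2\sqrt\kappa}$$

cycles of length $2^\ell$, and each of them has factor at most $e^{-1/5}$. Finally,

$$\lambda_{\max}^{(1-p)/2}\|z\|_Q\le N_p(z)\le\lambda_{\min}^{(1-p)/2}\|z\|_Q, \tag{15}$$

so passing to the energy norm costs a factor $\kappa^{(p-1)/2}=\kappa^{2\sqrt M}$. □

The cost of (15) should be kept in mind. For $2\le m\le\sqrt\kappa$, Corollary 5.1 reduces the energy norm by a factor $\varepsilon\in(0,1)$ within

$$5(\kappa/m)\log(1/\varepsilon)+5\kappa\log\kappa+m$$

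gradient steps. Longer cycles improve the first term but not the second.

## 6 A two-step example

Condition (8) is convenient but not tight, and a direct check of (9) can give a much smaller exponent. We illustrate this with $\theta_1=1$ and $\theta_2=5$, that is, with the iteration

$$x_{k+1}=x_k-6t_kg_k+5t_k^2Qg_k . \tag{16}$$

The CBB iteration is $x_{k+1}=x_k-2t_kg_k+t_k^2Qg_k$, so the two have the same cost.

**Theorem 6.1** *Iteration (16) converges for every SPD matrix $Q$ and every starting point. With $K=\max\{\kappa,100\}$,*

$$\|x_{k+1}-x^*\|_{Q^{-3}}\le(1-1/K)(1-5/K)\,\|x_k-x^*\|_{Q^{-3}} .$$

**Proof.** The polynomial $R(u)=(1-u)(1-5u)$ has minimum value $-0.8$. It satisfies (7) with $\sigma=0.8$, $\delta=(3-2\sqrt2)/5<0.035$ and $L=(3+2\sqrt2)/5$. Also $q=R(1/K)>0.94$ and $1-1/L>0.14$. As in the proof of Theorem 4.1, it suffices to verify (9), and we do so with $p=5$ and $B=3.2$.

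For $L/K\le u\le\delta$ we use (10), whose proof did not involve (8). It gives $\phi(u)\le-0.018\,u^{-4}\le-B$.

For $\delta\le u\le1$ we have

$$q^2-R(u)^2>0.24>3.2\cdot5^5/6^6\ge B(1-u)u^5 ,$$

which is (9).

For $u\ge1$ put $y=1/u$. Then

$$\phi(u)\le u^{-5}R(u)^2=(u-1)\,y^2(1-y)(5-y)^2 .$$

The coefficient of $u-1$ is at most $0.096\cdot25=2.4$ if $y\le0.4$, and at most $\frac4{27}(4.6)^2<3.2$ if $y\ge0.4$. □

Table 1 compares the factors for two gradient steps, each written as $1-a/\kappa+o(1/\kappa)$. For the CBB method, the third row comes from Lemma 2.1 with $u=2/(\kappa+1)$ and $v=2\kappa/(\kappa+1)$.

| Result | Factor | $a$ |
|---|---|---|
| CBB, bound from the proof in [15] | $(1-1/\kappa)^{1/2}$ | $1/2$ |
| CBB, exact factor in the same norm (Theorem 3.1) | $c_2(\kappa)$ | $2$ |
| CBB zigzag orbit; worst asymptotic rate of two Barzilai-Borwein steps [17] | $\big(\frac{\kappa-1}{\kappa+1}\big)^2$ | $4$ |
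| Iteration (16), bound for $\kappa\ge100$ | $(1-1/\kappa)(1-5/\kappa)$ | $6$ |
| Infimum over all two-step relaxations (Theorem 5.1) | $\gamma_2(\kappa)$ | $8$ |

Table 1: Convergence factors for two gradient steps

For $\kappa\ge100$, the guarantee for every iteration of (16) is thus better than any worst-case linear rate, even an asymptotic one, that the CBB or Barzilai-Borwein method can have. All these comparisons concern the worst case in exact arithmetic. We have not studied typical behavior or the effect of rounding errors.
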